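# On the Number of Timestep Features Needed in Diffusion Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recent work removes the timestep from diffusion models by assuming that the noise level can be recovered from the corrupted sample. We drop this assumption and determine how much timestep conditioning is needed in the worst case. Consider score models in dimension $d$ that depend on time through $r$ linear features. This class includes every network whose time input takes $r$ values. Over all data distributions with mean energy at most $d$, and on a fixed range of noise levels, we prove that the best such model loses
$$\tfrac12\log\left(1+d/r^2\right)+O(1)$$
nats of the variational bound against the fully conditioned optimum. The formula is also correct up to constant factors for every $r$. The loss therefore vanishes uniformly over the data if and only if $r/\sqrt d\to\infty$. A randomly shifted grid of time bins attains the upper bound, while the lower bound holds even for features chosen with knowledge of the data distribution. If the network outputs the noise instead of the score, an $r$-valued time input loses $\Theta(d/r^2)$ nats.

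## 1 Introduction

Diffusion models [8] learn one denoising problem for each noise level, and a timestep embedding tells the network which one to solve. Architectures differ widely in how much of this information they use. Most feed a high-dimensional embedding to every block. Some also assign separate experts to intervals of time [1]. Others keep only a scalar output gain [15], or discard the timestep entirely [16].

Existing theory concentrates on the last case and explains it through identifiability. Chávez [2] proves that the normalized risk gap of the time-agnostic noise predictor vanishes when the energy of the clean data concentrates, because the norm of the corrupted sample then reveals the timestep. That work notes that global brightness and contrast may violate the assumption, and asks for it to be relaxed. Other analyses obtain identifiability from low intrinsic dimension [7, 9].

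We study the quantitative question behind these results. With no structural assumption on the data, how much does a model lose as a function of the amount of timestep conditioning it retains? We show that $r$ time features lose $\frac12\log(1+d/r^2)$ nats in the worst case, up to an additive constant. Each doubling of $r$ is thus worth about one bit per sample, until $r$ reaches $\sqrt d$.

## 2 Background

We index the forward process of DDPM [8] by $t=-\log\bar\alpha$:
$$
\mathbf x_t=\alpha_t\mathbf x_0+\sigma_t\boldsymbol\epsilon,\qquad \alpha_t=e^{-t/2},\qquad \sigma_t^2=1-e^{-t}.
$$
Here $\mathbf x_0\sim\mu$ and $\boldsymbol\epsilon\sim\mathcal N(\mathbf 0,\mathbf I_d)$ are independent. Time ranges over an interval $[a,b]$ with $0<a<b$. The data distribution is any member of
$$
\mathcal P_d=\{\mu \text{ on }\mathbb R^d:\ \mathbb E\|\mathbf x_0\|^2\le d\},
$$
which contains every distribution on $[-1,1]^d$. Let $p_t$ be the density of $\mathbf x_t$ and let $\mathbf s_t=\nabla\log p_t$ be its score. Logarithms are natural unless a base is shown.

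For a noise predictor $\hat{\boldsymbol\epsilon}=-\sigma_t\hat{\mathbf s}$, the diffusion term of the negative variational bound is [11, 14]
$$
\frac12\int_a^b\sigma_t^{-2}\,\mathbb E\|\boldsymbol\epsilon-\hat{\boldsymbol\epsilon}(\mathbf x_t,t)\|^2\,dt .
$$
It is minimized by $\mathbb E[\boldsymbol\epsilon\mid\mathbf x_t]=-\sigma_t\mathbf s_t(\mathbf x_t)$. The excess over this minimum, which we call the *gap*, is
$$
\mathcal E_\mu(\hat{\mathbf s})=\frac12\int_a^b\mathbb E\|\hat{\mathbf s}(\mathbf x_t,t)-\mathbf s_t(\mathbf x_t)\|^2\,dt. \tag{1}
$$
It is measured in nats per sample and is not divided by $d$.

## 3 The Value of Timestep Features in the Loss Function

A model has *$r$ time features* if
$$
\hat{\mathbf s}(\mathbf x,t)=\sum_{i=1}^r\varphi_i(t)\,\mathbf f_i(\mathbf x) \tag{2}
$$
for measurable $\varphi_i:[a,b]\to\mathbb R$ and $\mathbf f_i:\mathbb R^d\to\mathbb R^d$. Indicator features cover every network, of any size, that receives an $r$-valued code of $t$. General features cover a time-agnostic backbone followed by a linear readout with sinusoidal, polynomial or learned coefficients. A time-dependent output gain can be absorbed into the $\varphi_i$, and a time-dependent skip connection adds one feature.

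Define
$$
G_r(\mu)=\inf\{\mathcal E_\mu(\hat{\mathbf s}):\hat{\mathbf s}\text{ has the form (2)}\},\qquad G_r^*(d)=\sup_{\mu\in\mathcal P_d}G_r(\mu).
$$
Both the features and the vector fields may depend on $\mu$.

We prove three results. The first bounds the gap of time bins for every distribution. The second shows that no choice of features does substantially better in the worst case. The third shows that the logarithmic rate depends on what the network outputs. Appendix A contains the proofs.

### 3.1 A Distribution-Free Bound for Time Bins

For an interval $I\subset[a,b]$, put
$$
q_I=\frac1{|I|}\int_Ip_t\,dt,\qquad \mathbf f_I=\nabla\log q_I .
$$
The field $\mathbf f_I$ is the best time-agnostic score on $I$. The *binned model* of a partition of $[a,b]$ into intervals uses $\mathbf f_I$ on each cell $I$.

**Theorem 1.** *Let $\mu\in\mathcal P_d$, $\delta>0$ and $\Lambda=\sqrt d/\sigma_a^2$.*

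*(i) Cut $[a,b]$ at the points of $U+\delta\mathbb Z$, where $U$ is uniform on $[0,\delta)$. The binned model satisfies*
$$
\mathbb E_U\,\mathcal E_\mu\le\tfrac12\log(1+\delta^2\Lambda^2).
$$

*(ii) For every partition into intervals of length at most $\delta$, and every $M>0$, the binned model satisfies*
$$
\mathcal E_\mu\le\frac{1+M}{2M}\log\left(1+(1+M)^2\delta^2\Lambda^2\right).
$$

*(iii) We have $G_1(\mu)\le\frac12\log(1+(b-a)^2\Lambda^2)$, and for every $r\ge1$,*
$$
G_r(\mu)\le\frac12\log\left(1+\frac{4(b-a)^2}{\sigma_a^4}\,\frac d{r^2}\right).
$$

The bound in (i) is not multiplied by the number of bins. The cost of a bin is a difference of two relative entropies, one at each endpoint. After averaging over the shift, all interior terms cancel exactly and only the terms at $a$ and $b$ remain.

Part (ii) removes the randomness. Taking $M=\log(\delta\Lambda)$ shows that a fixed partition has the same leading term as $\delta\Lambda\to\infty$.

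### 3.2 The Worst-Case Gap for Arbitrary Features

Bins are a crude basis, and one might expect features adapted to the data to be much more efficient. Our main result rules this out in the worst case.

**Theorem 2.** *There are positive constants $c,C,d_0$, depending only on $a$ and $b$, such that for all $d\ge d_0$ and all $r\ge1$,*
$$
\boxed{\ \Big|\,G_r^*(d)-\tfrac12\log\Big(1+\frac d{r^2}\Big)\Big|\le C\ }
$$
*and*
$$
c\log\Big(1+\frac d{r^2}\Big)\le G_r^*(d)\le C\log\Big(1+\frac d{r^2}\Big).
$$
*Consequently, for any sequence $r=r_d$, the worst-case gap stays bounded if and only if $\liminf r_d/\sqrt d>0$. It tends to zero if and only if $r_d/\sqrt d\to\infty$.*

For the lower bound, we construct data by noising a template for a random time $\theta$. A corrupted sample reveals the total $t+\theta$ to accuracy about $d^{-1/2}$. A predictor that knows $t$ can therefore recover $\theta$ to the same accuracy.

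The template also carries $L$ bits, each a keyed hash of $\theta$. The keys remain readable throughout the forward process. Each bit is stored as a parity of many signs and is erased during the process. Knowing a bit while it is being erased saves almost $\log2$ nats of loss.

As a function of $t$, a hash is nearly orthogonal, on average over its key, to any given low-dimensional space. A model with $r$ features therefore loses $L\log2-O(1)$ nats as long as $2^L\lesssim\sqrt d/r$. Since the keys are part of the sample, choosing the features with knowledge of $\mu$ does not help.

### 3.3 Noise Prediction with a Quantized Timestep

The time-agnostic predictor of [2] outputs the noise. Its analogue with $r$ time levels is
$$
\hat{\boldsymbol\epsilon}(\mathbf x,t)=\mathbf g(\mathbf x,Q(t)),\qquad Q:[a,b]\to\{1,\dots,r\}.
$$
Let $N_r^*(d)$ be the supremum over $\mu\in\mathcal P_d$ of the infimum of the gap over all measurable $\mathbf g$ and $Q$.

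**Theorem 3.** *There are positive constants $c,C,d_0$, depending only on $a$ and $b$, such that for all $d\ge d_0$ and $r\ge1$,*
$$
c\,\frac d{r^2}\le N_r^*(d)\le C\,\frac d{r^2}.
$$

The binned model of Theorem 1 predicts the noise by $\sigma_t\,\mathbf g(\mathbf x,Q(t))$. Multiplying the output by the known scalar $\sigma_t$ thus reduces the worst-case gap from order $d/r^2$ to order $\log(1+d/r^2)$.

## 4 Scope of the Assumptions and Finite-Dimensional Consequences

### 4.1 The data distribution and the loss weighting

Theorem 1 uses only the bound on mean energy. It requires no concentration, weak dependence or low intrinsic dimension, so it applies to normalized latents as well as to pixels.

A loss weighting that is bounded above and away from zero on $[a,b]$ changes (1) by at most constant factors. The orders $\log(1+d/r^2)$ and $d/r^2$ therefore hold for all such weightings. These include the unweighted noise-prediction loss under the continuous-time linear schedule.

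### 4.2 Image-sized problems and sampling

The linear schedule of [8] has $\sigma_a^2=10^{-4}$ and $b\approx10.1$. For every distribution on $[-1,1]^{3072}$, the space of CIFAR-10 images, Theorem 1(iii) gives $G_1<16$ nats. This is less than $0.008$ bits per dimension. For $256\times256$ color images the bound is below $18$ nats.

Nonuniform bins improve the dependence on $\sigma_a$. Cover $[a,b]$ by $N=\lceil\log_2(b/a)\rceil$ dyadic blocks and divide each into $r_0$ equal cells. Apply Theorem 1(ii) to each block with $M=1$, and use $\sigma_t^2\ge t/(1+b)$. This gives
$$
\mathcal E_\mu\le 4N(1+b)^2d/r_0^2 .
$$
The standard Girsanov bound [3, 14] states that the continuous-time reverse diffusion started from $\mathcal N(\mathbf 0,\mathbf I)$ has an output law $\hat p$ with
$$
\mathrm{KL}(p_a\|\hat p)\le \mathrm{KL}(p_b\|\mathcal N(\mathbf 0,\mathbf I))+\mathcal E_\mu .
$$
Hence $O\big(N^{3/2}(1+b)\sqrt{d/\varepsilon}\big)$ fixed bins add at most $\varepsilon\in(0,1)$ to this bound, for every $\mu\in\mathcal P_d$.

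## 5 Related Work

Sun et al. [16] examine the removal of noise conditioning across several model families, with an analysis based on concentration of the posterior of the noise level. Chávez [2] obtains a gap of $o(d)$ for a fixed finite schedule under energy concentration. Helbling et al. [7] bound the corresponding gap in flow matching under a spiked covariance model. Kadkhodaie et al. [9] obtain a sampling error of order $k^3/d+k^5/d^2$, up to a schedule factor, for data of intrinsic dimension $k\ll d$. These works treat networks with no time input, under structural assumptions on the data. Theorem 2 treats every amount of conditioning, needs only a second moment, and includes a matching converse.

The field $\nabla\log q_I$ is the negative gradient of the marginal energy of Sahraee-Ardakan et al. [12]. A closely related field drives the time-homogeneous reversals of Christensen et al. [4]. Shen [13] uses a mixture of Gaussian variances to conceal a change in the noise level. Our random pre-noising uses the same mechanism. That mechanism hides the time, but the scores at the confused times nearly agree. The keyed parities are what make the hidden time costly.

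The scale $\sqrt d$ appears in two neighboring problems. Gao and Jiao [5] show that the optimal noise predictor has a worst-case radius of analyticity of order $\sigma/\sqrt d$ in the noise scale, which supports piecewise polynomial approximation at that resolution. Xun and Price [18] show that a sampler with an approximate score oracle may need to query about $\sqrt d$ noise levels, because it must locate an unknown critical level. In our converse the distribution is known, and the obstruction is one of representation. Neither result determines the gap for $r\ll\sqrt d$.

Our proofs use the de Bruijn and I-MMSE identities [6]. Hiding a bit in the parity of noisy signs goes back to Wyner [17]. The fact that orthogonal functions cannot all be approximated by a small linear space is a standard tool in dimension lower bounds; see [10].

## 6 Discussion

For the score, the gap is not governed by whether the timestep is identifiable. Lemma 2 below shows that the cost of hiding time on $I=[t_0,t_1]$ is
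$$
\mathrm{KL}(p_{t_0}\|q_I)-\mathrm{KL}(p_{t_1}\|q_I).
$$
The two terms measure how recognizable the time is at the two ends of the interval. The model pays only for the decrease between them. Noising erases this information only once, and the amount available within a bin of width $1/r$ is about $\log(\sqrt d/r)$ nats when $r\ll\sqrt d$.

## 7 Conclusion

We determined the worst-case cost of restricting a diffusion model to $r$ time features. It equals $\frac12\log(1+d/r^2)$ nats up to an additive constant, and also up to a constant factor. One feature already makes the cost negligible per dimension. A vanishing total cost requires $r\gg\sqrt d$, and equally spaced bins then suffice.

## Limitations and Open Problems

The results concern population-optimal predictors and a continuum of noise levels, and we report no experiments. The lower bounds are worst-case statements about the training objective. They do not apply to networks that process a real-valued timestep nonlinearly. We leave open:

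- the sharp dependence on $a$ and $b$;
- the rate for $r\gg\sqrt d$ when the data are bounded, since our example in that range has a rare component of large norm;
- lower bounds on the error of the final sample produced by the loss-optimal model;
- the behavior of $G_r(\mu)$ on natural images.

## A Proofs

Throughout, $c$ and $C$ are positive constants that depend only on $a,b$ and may change from line to line. We write $H$ for Shannon entropy, $h$ for differential entropy, $\mathsf I$ for mutual information and $\Phi$ for the standard normal distribution function. The binary entropy of $p$ is at most $2\sqrt p$. By Fano's inequality, a bit that can be guessed with error probability at most $p$ therefore has conditional entropy at most $2\sqrt p$.

### A.1 Preliminaries

Let $\mathbf x_0$ have finite second moment. Uniformly in $t\in[a,b]$, there is a finite $K=K(\mu,d,a,b)$ with
$$
|\log p_t(\mathbf x)|\le K(1+\|\mathbf x\|^2),\qquad\|\mathbf s_t(\mathbf x)\|\le K(1+\|\mathbf x\|). \tag{3}
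$$
The first bound follows from $p_t\le(2\pi\sigma_a^2)^{-d/2}$ and Jensen's inequality. For the second, the posterior of $\mathbf x_0$ reweights $\mu$ by a decreasing function of $\|\mathbf x-\alpha_t\mathbf x_0\|$. Hence $\sigma_t^2\|\mathbf s_t(\mathbf x)\|\le\mathbb E_\mu\|\mathbf x-\alpha_t\mathbf x_0\|$. Both bounds pass to the mixtures $q_I$ and their scores.

Let $\psi\in C^1$ have a gradient of at most linear growth. Since $\frac d{dt}\mathbf x_t=-\frac12\mathbf x_t+\boldsymbol\epsilon/(2\sigma_t)$, dominated convergence gives
$$
\frac d{dt}\mathbb E\,\psi(\mathbf x_t)=-\frac12\mathbb E\big[\nabla\psi(\mathbf x_t)\cdot(\mathbf x_t+\mathbf s_t(\mathbf x_t))\big]. \tag{4}
$$
De Bruijn's identity [6] states that, under a finite second moment, the derivative of $h(\mathbf x_0+\sqrt v\,\boldsymbol\epsilon)$ in $v>0$ is half the Fisher information of $\mathbf x_0+\sqrt v\,\boldsymbol\epsilon$. Rescaling, and using $\mathbb E[\mathbf s_t\cdot\mathbf x_t]=-d$, we obtain
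$$
\frac d{dt}h(p_t)=\frac12\big(\mathbb E\|\mathbf s_t\|^2-d\big)=\frac12\mathbb E[\mathbf s_t\cdot(\mathbf x_t+\mathbf s_t)]. \tag{5}
$$

**Lemma 1.** *Let $Z$ be a finite-valued variable such that $(Z,\mathbf x_0)$ is independent of $\boldsymbol\epsilon$. Let $\mathbf s_t^Z$ be the score of $\mathbf x_t$ given $Z$. For $0<t_0<t_1$,*
$$
\frac12\int_{t_0}^{t_1}\mathbb E\|\mathbf s_t^Z-\mathbf s_t\|^2dt=\mathsf I(Z;\mathbf x_{t_0})-\mathsf I(Z;\mathbf x_{t_1}). \tag{6}
$$
*Moreover, every predictor $\hat{\mathbf s}(\mathbf x,t)$ satisfies*
$$
\mathcal E_\mu(\hat{\mathbf s})\ge\frac12\int_a^b\mathbb E\|\hat{\mathbf s}-\mathbf s_t^Z\|^2dt-H(Z\mid\mathbf x_b). \tag{7}
$$

*Proof.* We have $\mathbf s_t=\mathbb E[\mathbf s_t^Z\mid\mathbf x_t]$. Applying (5) with and without conditioning on $Z$ gives
$$
\frac d{dt}\mathsf I(Z;\mathbf x_t)=\frac12\big(\mathbb E\|\mathbf s_t\|^2-\mathbb E\|\mathbf s_t^Z\|^2\big)=-\frac12\mathbb E\|\mathbf s_t^Z-\mathbf s_t\|^2 .
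$$
This proves (6). By orthogonality,
$$
\mathbb E\|\hat{\mathbf s}-\mathbf s_t^Z\|^2=\mathbb E\|\hat{\mathbf s}-\mathbf s_t\|^2+\mathbb E\|\mathbf s_t-\mathbf s_t^Z\|^2 .
$$
Integrate, and use (6) together with $\mathsf I(Z;\mathbf x_a)-\mathsf I(Z;\mathbf x_b)\le H(Z\mid\mathbf x_b)$. This gives (7). ∎

For an interval $I\subset[a,b]$, define its cost by
$$
g(I)=\inf_{\mathbf f}\frac12\int_I\mathbb E\|\mathbf f(\mathbf x_t)-\mathbf s_t(\mathbf x_t)\|^2dt .
$$

**Lemma 2.** *For $I=[t_0,t_1]$, the infimum is attained at $\mathbf f_I$, and*
$$
g(I)=\mathrm{KL}(p_{t_0}\|q_I)-\mathrm{KL}(p_{t_1}\|q_I).
$$

*Proof.* For every $\mathbf x$,
$$
\int_Ip_t(\mathbf x)\big(\mathbf s_t(\mathbf x)-\mathbf f_I(\mathbf x)\big)dt=\mathbf 0. \tag{8}
$$
Thus $\mathbf f_I$ solves the pointwise least-squares problem. By (5), and (4) with $\psi=\log q_I$,
$$
\frac d{dt}\mathrm{KL}(p_t\|q_I)=-\frac12\mathbb E\big[(\mathbf s_t-\mathbf f_I)\cdot(\mathbf x_t+\mathbf s_t)\big].
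$$
Write $\mathbf x+\mathbf s_t=(\mathbf s_t-\mathbf f_I)+(\mathbf x+\mathbf f_I)$ and integrate over $I$. The second summand contributes zero by (8). All terms are integrable by (3). ∎

**Lemma 3.** *If $\mu\in\mathcal P_d$ and $I=[a,a+\ell]$, then $\mathrm{KL}(p_a\|q_I)\le\frac12\log(1+\ell^2\Lambda^2)$.*

*Proof.* By joint convexity, $\mathrm{KL}(p_a\|p_{a+v})$ is at most the mean divergence between the two Gaussian laws given $\mathbf x_0$. Put $\varrho=\sigma_a^2/\sigma_{a+v}^2\le1$. We have
$$
\varrho-1-\log\varrho\le\frac{(1-\varrho)^2}{2\varrho},\qquad \alpha_a-\alpha_{a+v}\le \frac v2,\qquad \sigma_{a+v}^2-\sigma_a^2\le v .
$$
Therefore
$$
\mathrm{KL}(p_a\|p_{a+v})\le\frac{(\alpha_a-\alpha_{a+v})^2d}{2\sigma_a^2}+\frac d2(\varrho-1-\log\varrho)\le\frac{v^2d}{8\sigma_a^2}+\frac{v^2d}{4\sigma_a^4}\le\frac{v^2\Lambda^2}2 .
$$
For $0<\ell'\le\ell$ we have $q_I\ge(\ell'/\ell)\,q_{[a,a+\ell']}$. Convexity then gives
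$$
\mathrm{KL}(p_a\|q_I)\le\log(\ell/\ell')+\ell'^2\Lambda^2/6 .
$$
Let $y=\ell^2\Lambda^2/3$. If $y\le1$, take $\ell'=\ell$ to get $y/2$. If $y>1$, take $\ell'=\sqrt3/\Lambda$ to get $\frac12\log(ey)$. In both cases the bound is at most $\frac12\log(1+3y)$. ∎

### A.2 Proof of Theorem 1

Fix $w>0$. For $v\in(a-w,b)$ let
$$
I_v=[v,v+w]\cap[a,b],\qquad \ell_v=|I_v|,\qquad q_v=q_{I_v},\qquad S_v=\ell_vq_v=\int_{I_v}p_t\,dt .
$$
We claim that
$$
\int_{a-w}^bg(I_v)\,dv=\int_{a-w}^a\mathrm{KL}(p_a\|q_v)\,dv-\int_{b-w}^b\mathrm{KL}(p_b\|q_v)\,dv. \tag{9}
$$
By Lemma 2, the left side minus the right side equals
$$
\int_a^b\mathrm{KL}(p_v\|q_v)\,dv-\int_{a-w}^{b-w}\mathrm{KL}(p_{v+w}\|q_v)\,dv. \tag{10}
$$
The entropy parts of these two integrals both equal $-\int_a^bh(p_t)\,dt$, so they cancel. For almost every $v$,
$$
\partial_vS_v=p_{v+w}\mathbf 1_{\{v<b-w\}}-p_v\mathbf 1_{\{v>a\}} .
$$
Hence (10) equals $\iint(\partial_vS_v)\log q_v\,d\mathbf x\,dv$.

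For fixed $\mathbf x$, the function $v\mapsto S_v\log q_v$ tends to zero at both ends of $(a-w,b)$. It is Lipschitz, with
$$
\partial_v(S_v\log q_v)=(\partial_vS_v)\log q_v+\big(\partial_vS_v-q_v\,\partial_v\ell_v\big).
$$
The last bracket integrates to zero over $\mathbf x$. Integrating in both variables, which (3) permits, shows that (10) vanishes. This proves (9).

For $v\le a$, the interval $I_v$ starts at $a$ and has length at most $w$. Equation (9) and Lemma 3 give
$$
\int_{a-w}^bg(I_v)\,dv\le\frac w2\log(1+w^2\Lambda^2). \tag{11}
$$

(i) Take $w=\delta$. The cells of the random partition are the nonempty intervals $I_{U+j\delta}$ with $j\in\mathbb Z$. The expected gap is therefore $\delta^{-1}\int g(I_v)\,dv$, and (11) applies.

(ii) Take $w=(1+M)\delta$. By the definition of $g$, the costs of the cells contained in $I_v$ sum to at most $g(I_v)$. Each cell is contained in $I_v$ for a set of $v$ of measure at least $M\delta$. Thus $M\delta\,\mathcal E_\mu\le\int g(I_v)\,dv$, and (11) applies.

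(iii) For $r=1$, apply Lemmas 2 and 3 to $[a,b]$. For $r\ge2$, apply (i) with $\delta=(b-a)/(r-1)\le2(b-a)/r$. There are at most $r$ cells, and some shift does at least as well as the average. ∎

### A.3 Proof of Theorem 2

The lower bounds follow from one construction.

**Proposition 1.** *There are constants $C_0,C_1,C_2\ge1$, depending only on $a,b$, with the following property. For all integers $r,L\ge1$ and $d\ge C_0L^{C_0}$, some $\mu\in\mathcal P_d$ satisfies*
$$
G_r(\mu)\ge\min\Big\{1,\frac d{C_1r^24^L}\Big\}\,(L\log2-C_2).
$$

*Proof.* **Step 1: parameters.** Put $\Delta=(b-a)/2$, $u_1=a+\Delta$ and $\rho_u=\alpha_u/\sigma_u$. Define $A>0$, $\pi_u$ and $k$ by
$$
A^2=1+\frac{6\log L}{\rho_{u_1}^2-\rho_b^2},\qquad \pi_u=\Phi(-A\rho_u),\qquad k=\lceil L/\pi_b\rceil .
$$
Thus $\pi_u$ is the probability that noising for time $u$ flips the sign of a coordinate equal to $\pm A$. The function $e^{x^2/2}\Phi(-x)$ is decreasing, so $\pi_{u_1}\le L^{-3}\pi_b$. Also $\pi_b\ge ce^{-A^2\rho_b^2}$. It follows that
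$$
k\pi_{u_1}\le2L^{-2},\qquad k\pi_b\ge L,\qquad k\le CL^C. \tag{12}
$$

Let $n$ be the least power of $4$ with $n\ge(r+1)2^L$. Then $n\le8r2^L$ and $L\le\log_2n$. Identify $\{0,\dots,n-1\}$ with binary vectors, and set
$$
\chi_j(\kappa)=(-1)^{\langle j,\kappa\rangle},\qquad\theta_j=j\Delta/n .
$$
For uniform $\kappa$, we have $\mathbb E[\chi_j(\kappa)\chi_{j'}(\kappa)]=\mathbf 1_{\{j=j'\}}$.

**Step 2: the distribution.** Draw $J,\kappa_1,\dots,\kappa_L$ independently and uniformly from $\{0,\dots,n-1\}$. Write $\boldsymbol\kappa=(\kappa_1,\dots,\kappa_L)$ and $B_l=\chi_J(\kappa_l)$. The template $\mathbf z\in\mathbb R^d$ has the following coordinates.

- One *clock* coordinate equals $n$.
- For each $l$, two *key* coordinates hold the base-$\sqrt n$ digits of $\kappa_l$, each multiplied by $n^{1/4}$.
- For each $l$, a *parity block* of $k$ coordinates equals $A\boldsymbol\xi_l$. Given $(J,\boldsymbol\kappa)$, the vectors $\boldsymbol\xi_l$ are independent, and $\boldsymbol\xi_l$ is uniform among the sign vectors whose entries have product $B_l$.
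- All remaining coordinates are zero.

By (12), these blocks fit in $\mathbb R^d$ when $C_0$ is large enough. Moreover,
$$
\|\mathbf z\|^2\le n^2+2Ln^{3/2}+LkA^2\le C_3n^2
$$
for some $C_3=C_3(a,b)\ge1$.

Let $F$ be an independent Bernoulli variable with mean $\gamma=\min\{1,d/(C_3n^2)\}$, and let $\boldsymbol\epsilon'$ be an independent standard Gaussian vector. Take $\mu$ to be the law of
$$
\mathbf x_0=F\,\big(\alpha_{\theta_J}\mathbf z+\sigma_{\theta_J}\boldsymbol\epsilon'\big).
$$
Then $\mathbb E\|\mathbf x_0\|^2=\gamma\,\mathbb E[\alpha_{\theta_J}^2\|\mathbf z\|^2+\sigma_{\theta_J}^2d]\le d$, so $\mu\in\mathcal P_d$.

Let $Z=(J,\boldsymbol\kappa)$ when $F=1$, and let $Z$ be a fixed extra symbol when $F=0$. We bound the two terms of (7). Given $F=1$ and $(J,\boldsymbol\kappa)$, the sample $\mathbf x_t$ has the law of
$$
\alpha_u\mathbf z+\sigma_u\boldsymbol\epsilon,\qquad u=t+\theta_J. \tag{13}
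$$

**Step 3: a fully conditioned predictor nearly knows $Z$.** We show that
$$
H(Z\mid\mathbf x_b)\le C\gamma. \tag{14}
$$

Given $Z$, the clock coordinate of $\mathbf x_b$ is Gaussian with variance at most one. Its mean is zero if $F=0$ and at least $n\alpha_{b+\Delta}$ if $F=1$. A threshold test gives
$$
H(F\mid\mathbf x_b)\le2\sqrt{\Phi(-cn)}\le C/n^2\le C\gamma .
$$

Now condition on $F=1$. The possible clock means $n\alpha_{b+\theta_j}$ are monotone in $j$, and consecutive means differ by at least $\Delta\alpha_{b+\Delta}/2$. The nearest-mean estimator therefore satisfies $\mathbb E(\hat J-J)^2\le C$. An integer variable with bounded second moment has bounded entropy, so $H(J\mid\mathbf x_b,F=1)\le C$.

Given also $J$, rescaling and rounding the key coordinates recovers $\boldsymbol\kappa$ with error probability at most $4L\Phi(-cn^{1/4})$. Fano's inequality and $L\le\log_2n$ give
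$$
H(\boldsymbol\kappa\mid\mathbf x_b,J,F=1)\le\log2+4L^2(\log n)\,\Phi(-cn^{1/4})\le C .
$$
The chain rule $H(Z\mid\mathbf x_b)=H(F\mid\mathbf x_b)+\gamma H(J,\boldsymbol\kappa\mid\mathbf x_b,F=1)$ proves (14).

**Step 4: each bit is worth almost $\log 2$.** Fix $u$. Let $\lambda$ be the density on $\mathbb R^k$ of $\alpha_uA\boldsymbol\xi+\sigma_u\boldsymbol\epsilon$, where $\boldsymbol\xi$ has independent uniform signs. Put
$$
\beta=A\alpha_u/\sigma_u^2,\qquad T(\mathbf y)=\prod_{m=1}^k\tanh(\beta y_m).
$$
A sign vector conditioned to have product $B$ has mass function $2^{-k}(1+B\prod_m\xi_m)$. A noisy parity block with bit $B$ therefore has density $\lambda\,(1+BT)$. Its score is
$$
\nabla\log\lambda+\mathbf D,\qquad\mathbf D=\frac{B\,\nabla T}{1+BT}.
$$
Flipping one coordinate shows that $\mathcal D_u:=\mathbb E[\|\mathbf D\|^2\mid B]$ does not depend on $B$.

Under $\lambda$, the variable $\tanh(\beta y_m)$ is the posterior mean of $\xi_m$. Hence $\mathbb E_\lambda|\tanh(\beta y_m)|=1-2\pi_u$, and
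$$
\eta_u:=\mathbb E_\lambda|T|=(1-2\pi_u)^k .
$$

Consider a single block $\mathbf y_u$ with a uniform bit $B$. At time $u_1$, the product of the observed signs differs from $B$ with probability at most $k\pi_{u_1}\le2L^{-2}$. Thus $\mathsf I(B;\mathbf y_{u_1})\ge\log2-3/L$. At time $b$,
$$
\mathsf I(B;\mathbf y_b)=\mathbb E\log(1+BT)\le\eta_b\le e^{-2L}\le1/L .
$$
Equation (6), applied in dimension $k$, gives
$$
\frac12\int_{u_1}^b\mathcal D_u\,du\ge\log2-\frac4L. \tag{15}
$$

We also need the estimate
$$
\mathbb E_\lambda\frac{\|\nabla T\|^2}{1-|T|}\le-8\,\eta_u', \tag{16}
$$
where the prime denotes the derivative in $u$. Write $\tau_m=|\tanh(\beta y_m)|$. Since $|T|\le\tau_m$,
$$
\frac{(\partial_mT)^2}{1-|T|}\le\beta^2\,\frac{(1-\tau_m^2)^2}{1-\tau_m}\prod_{m'\ne m}\tau_{m'}^2\le4\beta^2(1-\tau_m)\prod_{m'\ne m}\tau_{m'} .
$$
The left side of (16) is therefore at most $8k\beta^2\pi_u(1-2\pi_u)^{k-1}$. On the other hand, $\rho_u'=-\rho_u/(2\sigma_u^2)$ and $\Phi'(x)\ge x\Phi(-x)$. These give $\pi_u'\ge\beta^2\pi_u/2$, and so
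$$
-\eta_u'=2k\pi_u'(1-2\pi_u)^{k-1}\ge k\beta^2\pi_u(1-2\pi_u)^{k-1}.
$$
This proves (16).

**Step 5: $r$ features cannot exploit the bits.** Let $\hat{\mathbf s}$ have the form (2) and finite gap. For $u\in[u_1,b]$, every time $u-\theta_j$ lies in $[a,b]$. In the integral in (7), keep only the event $F=1$ and the parity blocks, and substitute $u=t+\theta_J$. The law (13) given $Z$ is a product over blocks, so
$$
\frac12\int_a^b\mathbb E\|\hat{\mathbf s}-\mathbf s_t^Z\|^2dt\ge\frac\gamma2\sum_{l=1}^L\int_{u_1}^b\mathbb E_u\|\mathbf e_l-\mathbf D_l\|^2du. \tag{17}
$$
Here $\mathbb E_u$ is expectation with $\mathbf x=\alpha_u\mathbf z+\sigma_u\boldsymbol\epsilon$. The vector $\mathbf y_l$ is the $l$th parity block of $\mathbf x$, and $\mathbf D_l$ is $\mathbf D$ evaluated at $(B_l,\mathbf y_l)$. Finally,
$$
\mathbf e_l=\hat{\mathbf s}^{(l)}(\mathbf x,u-\theta_J)-\nabla\log\lambda(\mathbf y_l),
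$$
where $\hat{\mathbf s}^{(l)}$ is the corresponding block of the prediction.

Fix $l$ and a time $u$ at which $\mathbf e_l$ is square integrable; almost every $u$ qualifies. Write
$$
\mathbb E_u\|\mathbf e_l-\mathbf D_l\|^2=\mathcal D_u-\Gamma,\qquad\Gamma=\mathbb E_u\big[2\,\mathbf e_l\cdot\mathbf D_l-\|\mathbf e_l\|^2\big].
$$

Let $O$ consist of the other keys $(\kappa_{l'})_{l'\ne l}$, the other noisy parity blocks $(\mathbf y_{l'})_{l'\ne l}$, and the coordinates of $\boldsymbol\epsilon$ outside all parity blocks. At fixed $u$, the vector $\mathbf x$ is a function of $(O,\kappa_l,\mathbf y_l)$, and this function does not involve $J$.

Let $\mathbb P_0$ be the law under which $(J,O)$, $\kappa_l$ and $\mathbf y_l$ are independent, the first two having their original laws and $\mathbf y_l\sim\lambda$. The true law has density $1+B_lT(\mathbf y_l)$ with respect to $\mathbb P_0$. Therefore
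$$
\Gamma=\mathbb E_0\big[2B_l\,\mathbf e_l\cdot\nabla T-(1+B_lT)\|\mathbf e_l\|^2\big]\le\mathbb E_0\big[2B_l\,\mathbf e_l\cdot\nabla T-(1-|T|)\|\mathbf e_l\|^2\big]. \tag{18}
$$

Condition on $(O,\kappa_l,\mathbf y_l)$. Under $\mathbb P_0$, the index $J$ then has probabilities $W_j=\mathbb P(J=j\mid O)$. Each coordinate of $\mathbf e_l$, viewed as a function of $j$, belongs to
$$
V=\operatorname{span}\big\{\mathbf 1,\ (\varphi_1(u-\theta_j))_j,\ \dots,\ (\varphi_r(u-\theta_j))_j\big\}\subset\mathbb R^n .
$$
Let $\Pi$ be the orthogonal projection onto $\{(\sqrt{W_j}\,v_j)_j:v\in V\}$. It has rank at most $r+1$, and it depends on $O$ but not on $\kappa_l$ or $\mathbf y_l$. Completing the square in each coordinate bounds the conditional expectation of the last integrand in (18) by
$$
\frac{\|\nabla T\|^2}{1-|T|}\,\Big\|\Pi\big(\sqrt{W_j}\,\chi_j(\kappa_l)\big)_j\Big\|^2 .
$$
By orthonormality of the characters, the average of the second factor over $\kappa_l$ is
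$$
\sum_j\Pi_{jj}W_j\le(r+1)\max_jW_j .
$$

In $O$, only the other parity blocks have a conditional law that depends on $J$. Bayes' formula gives
$$
\mathbb E\max_jW_j=\frac1n\,\mathbb E_{\boldsymbol\kappa}\int\max_j\prod_{l'\ne l}\Big[\lambda(\mathbf y_{l'})\big(1+\chi_j(\kappa_{l'})T(\mathbf y_{l'})\big)\Big]\prod_{l'\ne l}d\mathbf y_{l'}\le\frac{(1+\eta_u)^{L-1}}n .
$$
Together with (16), these estimates yield
$$
\Gamma\le\frac{8(r+1)}n(1+\eta_u)^{L-1}(-\eta_u').
$$

Since $0\le\eta_u\le1$, we have $\int_{u_1}^bL(1+\eta_u)^{L-1}(-\eta_u')\,du\le2^L$. By (15) and the choice of $n$, the right side of (17) is at least
$$
\gamma\Big(L\log2-4-\frac{4(r+1)2^L}n\Big)\ge\gamma\,(L\log2-8).
$$

**Step 6: conclusion.** Substituting this bound and (14) into (7) gives $G_r(\mu)\ge\gamma(L\log2-C_2)$. Since $n\le8r2^L$, we have $\gamma\ge\min\{1,d/(64C_3r^24^L)\}$. This proves the proposition with $C_1=64C_3$ when $L\log2\ge C_2$. Otherwise the claim follows from $G_r(\mu)\ge0$. ∎

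*Proof of Theorem 2.* Put $x=d/r^2$. Theorem 1(iii) gives $G_r^*(d)\le\frac12\log(1+C_4x)$ for some $C_4=C_4(a,b)\ge1$. Both upper bounds follow, because
$$
\log(1+C_4x)\le\min\{\log C_4+\log(1+x),\ C_4\log(1+x)\}.
$$

For the additive lower bound, suppose first that $x\ge4C_1$, and take $L=\lfloor\log_4(x/C_1)\rfloor$. Then $1\le L\le\log_4d$, so Proposition 1 applies once $d\ge d_0(a,b)$. It gives
$$
G_r^*(d)\ge L\log2-C_2\ge\tfrac12\log(1+x)-C .
$$
If $x<4C_1$, the bound $G_r^*(d)\ge\frac12\log(1+x)-C$ holds after enlarging $C$.

Next take the constant $L=\lceil(C_2+1)/\log2\rceil$. For $d\ge d_0$, Proposition 1 gives $G_r^*(d)\ge c\min\{1,x\}$. Using this when $x$ is bounded, and the additive bound when $x$ is large, proves $G_r^*(d)\ge c\log(1+x)$. ∎

### A.4 Proof of Theorem 3

**Upper bound.** Use $r$ equal cells of length $\delta=(b-a)/r$. On a cell $I$ with left endpoint $t_I$, predict the noise by $-\sigma_{t_I}\mathbf f_I(\mathbf x)$. The corresponding score is $(\sigma_{t_I}/\sigma_t)\mathbf f_I$, and $|\sigma_{t_I}/\sigma_t-1|\le C\delta$ on $I$. By Jensen's inequality,
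$$
\int_I\mathbb E\|\mathbf f_I\|^2dt\le\int_I\mathbb E\|\mathbf s_t\|^2dt\le|I|\,d/\sigma_a^2 .
$$
The gap is therefore at most twice that of the binned model, plus $C\delta^2d$. Theorem 1(ii) with $M=1$ bounds the total by $Cd/r^2$.

**Lower bound.** Suppose first that $r\le\sqrt d$. Keep $\Delta$ and $u_1$ as above, and set
$$
n=2r,\qquad\theta_j=j\Delta/n,\qquad\mathbf z=(\sqrt d,0,\dots,0).
$$
Let $\mathbf x_0=\alpha_{\theta_J}\mathbf z+\sigma_{\theta_J}\boldsymbol\epsilon'$, with $J$ uniform on $\{0,\dots,n-1\}$. Then $\mathbb E\|\mathbf x_0\|^2=d$. Consecutive clock means at time $b$ differ by at least $c\sqrt d/n\ge c/2$. As in Step 3, $H(J\mid\mathbf x_b)\le C$.

Apply (7) with $Z=J$, and substitute $u=t+\theta_J$, restricted to $[u_1,b]$. At fixed $u$, the sample $\mathbf x=\alpha_u\mathbf z+\sigma_u\boldsymbol\epsilon$ is independent of $J$, and its conditional score is $-\boldsymbol\epsilon/\sigma_u$. Since $\sigma_t\le1$, the squared score error when $J=j$ is at least
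$$
\big\|\mathbf g(\mathbf x,Q(u-\theta_j))-\sigma_{u-\theta_j}\boldsymbol\epsilon/\sigma_u\big\|^2 .
$$

For fixed $\mathbf x$, the $2r$ targets $\sigma_{u-\theta_j}\boldsymbol\epsilon/\sigma_u$ are separated by at least $c\|\boldsymbol\epsilon\|/r$. The prediction takes at most $r$ values, and each value is closer than half this separation to at most one target. At least half of the indices $j$ thus incur a squared error of at least $c\|\boldsymbol\epsilon\|^2/r^2$. It follows that
$$
N_r^*(d)\ge c\,d/r^2-C .
$$
This proves the lower bound when $d/r^2$ exceeds a sufficiently large constant.

In the remaining range $d/r^2$ is bounded. The predictor has the form (2) with $\varphi_i(t)=\mathbf 1_{\{Q(t)=i\}}/\sigma_t$, so Theorem 2 gives
$$
N_r^*(d)\ge G_r^*(d)\ge c\log(1+d/r^2)\ge c\,d/r^2 .
$$
∎
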